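\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lp}{\mathrm{lp}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\head}[1]{\medskip\noindent\textbf{\underline{#1:}}\ }

\title{An Efficient Approximation Scheme for Dynamic and Discrete Flow on Paths and on Trees with Few Facilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the evacuation of indivisible groups through a dynamic network with positive integer transit times. The goal is to minimize the weighted sum of arrival times. Manna, Roy and Suppakitpaisarn gave a PTAS for a path with a constant number of nodes, one facility and uniform capacities, and proposed single-facility trees with varying capacities as the next case. We give a deterministic efficient PTAS for all such trees, with arbitrary capacities, transit times, group sizes and weights. The scheme also covers paths and cycles with any number of facilities, and trees with a bounded number of facilities. In general, it finds a $(1+\epsilon)$-approximation in time $f(\epsilon,k)N^{O(1)}$, where $N$ is the input length and $k$ is at most the cycle rank of the network after all facilities are merged into one node.
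\end{abstract}

\section{Introduction}

Dynamic network flows, introduced by Ford and Fulkerson \cite{FF}, are the standard model for planning an evacuation. Each edge has a transit time and admits a limited number of people per time step. The minmax objective measures the last arrival at a facility. The minsum objective, which we study, adds up the arrival times.

Manna, Roy and Suppakitpaisarn \cite{MRS} considered the version in which people travel in weighted groups that cannot be split, and called it MS-DWSF. They showed that it is APX-hard in general, and gave a PTAS for a path with one facility, uniform capacities and a constant number of nodes. The analysis of that scheme gives all groups the same weight and treats the largest travel time as a constant. For weighted groups on paths of uniform capacity, the same authors gave a pseudo-polynomial $2$-approximation \cite{MRS2}.

On a single edge of length one, MS-DWSF is minimum weighted sum bin packing. This problem has a PTAS, due to Epstein and Levin \cite{EL}, and is strongly NP-hard even with unit weights \cite{EL,EJL}.

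All of these algorithms pack one sequence of bins, since on a uniform path only the edge next to the facility matters. When capacities vary, every edge poses its own bin packing problem, and groups may have to wait and be repacked at many nodes. Trees with varying capacities and networks with several facilities are both left open in \cite{MRS}. We know of no earlier approximation scheme even for a single-facility path with varying capacities.

\subsection{Our Contributions}

Let $G$ be the network and $F$ its set of facilities. For a component of $G-F$ with node set $X$, let $G_X$ consist of that component and its edges to $F$, with all facilities merged into one node. Parallel edges are kept. Put
\[
k=\max_X\bigl(|E(G_X)|-|X|\bigr),
\]
which is the largest cycle rank of these graphs. Throughout, $N$ is the binary length of the input, and $f$ denotes a computable function that may change between statements.

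\begin{theorem}\label{main}
A deterministic algorithm finds a $(1+\epsilon)$-approximate solution of MS-DWSF in time $f(\epsilon,k)N^{O(1)}$. The exponent of $N$ is an absolute constant.
\end{theorem}

Thus there is an efficient PTAS (EPTAS) for each of the following classes, with arbitrary positive integer capacities, transit times, sizes and weights:
\begin{enumerate}
\item trees with one facility, of any depth and degree ($k=0$);
\item paths and cycles with any number of nodes and facilities ($k\le1$);
\item trees with a bounded number of facilities ($k\le |F|-1$).
\end{enumerate}
Unless $\mathrm P=\mathrm{NP}$, none of these classes has an FPTAS, because each contains minsum bin packing with unit weights.

The main difficulty is that each repacking delays a group, and a route may have arbitrarily many edges at which repacking is needed. Lemma \ref{old} shows that, at every edge, the groups that have already been repacked many times have small total volume. We reserve a small share of the time steps for these groups and carry them onward without further delays for repacking. This lets us round a fractional schedule whenever the time horizon is long (Sections \ref{partition} and \ref{packing}). The first few time steps are treated by dynamic programming (Section \ref{dp}), and a linear program joins the two parts (Section \ref{linear}).

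We use several known techniques. These are linear grouping \cite{FL}, Beck--Fiala rounding \cite{BF}, random initial delays from packet routing \cite{LMR}, shifted geometric time intervals for minsum objectives \cite{Sit}, and the solution of configuration programs by approximate separation \cite{KK}. The dynamic program uses representative sets, as Doron-Arad, Grandoni and Kulik \cite{DGK} do for static unsplittable flow on short paths, and geometric rounding on a tree of logarithmic depth, as in \cite{Lam}.

\subsection{Problem Definitions}

The input is a connected graph $G$, a nonempty set $F$ of facilities, and $n$ groups. Edge $e$ has capacity $C(e)$ and length $d(e)$. Group $i$ has an origin node, a size $s_i$ and a weight $w_i$. All these numbers are positive integers. As in \cite{MRS}, the capacity applies to each direction of an edge separately. We call the two directions \emph{arcs}.

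A \emph{trajectory} of group $i$ is a walk $e_1,\dots,e_r$ from its origin to the first facility it meets, together with integer departure times satisfying $t_1\ge0$ and $t_{h+1}\ge t_h+d(e_h)$. It uses the \emph{slots} $(e_h,t_h)$, and its arrival time is $\alpha_i=t_r+d(e_r)$. A \emph{schedule} $S$ gives a trajectory to each group of some set, so that the total size in each slot $(e,t)$ is at most $C(e)$. We write $i\in S$ if $i$ is scheduled, and put $\cost(S)=\sum_{i\in S}w_i\alpha_i(S)$.

MS-DWSF asks for a schedule of all groups of minimum cost, which we denote by $\OPT$. We assume that each group has a path to $F$ on which it fits, since otherwise there is no solution. Groups that start at a facility are deleted. Sending the other groups one at a time shows that
\begin{equation}\label{optbound}
\sum_i w_i\le \OPT\le n\sum_i w_i\sum_e d(e).
\end{equation}

\section{Properties of Routes}\label{routes}

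The graphs $G_X$ define independent instances. We therefore assume that $G$ is a connected multigraph of cycle rank $k$ with a single facility $\rho$. A closed subwalk can be replaced by waiting, so we only consider trajectories along simple paths, which we call \emph{routes}. Two routes with the same origin differ by an element of the cycle space. Hence each group has at most $2^k$ routes, and we can list them.

\head{Core and Sections}
Repeatedly delete nodes of degree one other than $\rho$, and call what remains the \emph{core}. Routes use a deleted edge only towards the core. We keep only this direction and call it an \emph{outer arc}.

A \emph{junction} is $\rho$ or a node of degree at least three in the core. The junctions cut the core into paths, possibly closed, called \emph{corridors}. If there are $c$ corridors, then there are $c-k$ junctions other than $\rho$. So $2c\ge3(c-k)$, that is, $c\le3k$.

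If the head of an outer arc is outside the core, its \emph{successor} is the outer arc leaving that head. If the head of a core arc is not a junction, its successor is the next arc of its corridor. No other arc has a successor. The successor relation is a forest on the arcs, and \emph{a route that uses an arc with a successor uses that successor next}.

Cut a route after each arc without a successor, and call the parts \emph{sections}. A route has at most one outer section and at most one section in each corridor. It therefore has at most
\[
\kappa=3k+1
\]
sections.

\begin{lemma}\label{mono}
We may assume that $C(e)\le C(e')$ whenever $e'$ is the successor of $e$.
\end{lemma}
\begin{proof}
Process each arc $e$ after its successor $e'$. If $C(e)>C(e')$, lower $C(e)$ to $C(e')$. To adapt a schedule to this change, postpone each departure on $e$ to exactly $d(e)$ steps before the same group's departure on $e'$. The trajectories remain valid and no arrival time changes. The groups in a slot of $e$ now share a slot of $e'$, so they respect the lowered capacity.
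\end{proof}

\head{Clock Values}
Let $\bar d(e)$ be the total length of $e$ and all its iterated successors. The \emph{clock value} of slot $(e,t)$ is $t+\bar d(e)$. For a route $e_1,\dots,e_r$, put $g_h=\bar d(e_h)$ if $e_h$ begins a section, and $g_h=0$ otherwise. By substitution, integers $\sigma_1,\dots,\sigma_r$ are the clock values of a trajectory on this route exactly when
\begin{equation}\label{clock}
\sigma_h\ge\sigma_{h-1}+g_h\quad(1\le h\le r),\qquad\text{where }\sigma_0=0.
\end{equation}
The arrival time is $\sigma_r$. In particular, a group that does not wait keeps one clock value throughout a section.

\section{EPTAS}

Fix $\theta\le1/100$ with $1/\theta$ an integer. Its value is chosen in Section \ref{linear}. Define
\begin{gather*}
\delta=\theta^2,\qquad \gamma=\frac{\theta\delta}{8\kappa},\qquad
D=\frac{16\kappa}{\delta\gamma},\qquad K=\frac{16D}{\delta^2},\qquad
\Lambda=3(D+\kappa K),\\
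M=\frac{2\Lambda}{\theta},\qquad W=\frac M\theta,\qquad
R=\frac4{\gamma\theta},\qquad \Delta=4D,\qquad L^*=\frac{R(\Delta+1)}\theta .
\end{gather*}
These numbers depend only on $\theta$ and $k$, and all except $\delta$ and $\gamma$ are integers.

\head{Epochs and Itineraries}
We use \emph{epochs} $a=0,\dots,A$. For now, each epoch is a separate copy of the network, starting at time zero. Epoch $a$ has a window length $L_a$, which is a positive multiple of $L^*$, and a horizon $\tau_a=WL_a$. Its $j$th \emph{window} consists of the clock values in $((j-1)L_a,jL_a]$.

An \emph{itinerary} $\pi$ of group $i$ in epoch $a$ is a route $e_1,\dots,e_r$ on which $i$ fits, together with window numbers $1\le j_1\le\dots\le j_r\le W$ such that
\begin{equation}\label{itin}
(j_h-j_{h-1}+1)L_a\ge g_h\quad(1\le h\le r),\qquad\text{where }j_0=0.
\end{equation}
We write $(e_h,j_h)\in\pi$ and $j(\pi)=j_r$. By \eqref{clock}, a trajectory that arrives by time $\tau_a$ induces an itinerary with $j_h=\lceil\sigma_h/L_a\rceil$.

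\head{Plans}
A \emph{bin} of capacity $C$ is a set of groups of total size at most $C$. For a nonnegative vector $y$ indexed by groups, let
\[
\lp_C(y)=\min\Bigl\{\sum_B u_B:\ u\ge0,\ \sum_{B\ni i}u_B\ge y_i\text{ for all }i\Bigr\},
\]
where $B$ ranges over these bins. This function is monotone, homogeneous and subadditive. It satisfies $\sum_i s_iy_i\le C\,\lp_C(y)$.

A \emph{plan} for a set of groups gives each of them masses $x_{ia\pi}\ge0$ with $\sum_{a,\pi}x_{ia\pi}=1$, such that
\begin{equation}\label{plan}
\lp_{C(e)}\Bigl(\bigl(\textstyle\sum_{\pi\ni(e,j)}x_{ia\pi}\bigr)_i\Bigr)\le(1+\theta)L_a
\qquad\text{for all }a,e,j.
\end{equation}
A triple $(i,a,\pi)$ of positive mass is a \emph{copy}, and its \emph{volume} is $s_ix_{ia\pi}$. A plan is given as a list of copies, each with a price. The price of the plan is the sum of mass times price over its copies.

The next two subsections turn a plan into schedules.

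\subsection{Properties of Copies and the Partition}\label{partition}

Fix a plan and one epoch. Write $L=L_a$ and $T=\tau_a=WL$, and consider only the copies of this epoch.

\head{Partition}
Let $c(e)$ be the largest power of two not exceeding $C(e)$. Let $U(e)$ be the volume of the copies that use $e$. Summing \eqref{plan} over the windows gives $U(e)<4Tc(e)$. The \emph{level} of $e$ is $\lfloor U(e)/(\delta Tc(e))\rfloor$, so there are at most $4/\delta$ levels.

Join each arc to its successor if both have the same value of $c$ and the same level. The resulting components are the \emph{pieces}. A route that enters a piece $Q$ stays in it through the last arc of $Q$, which is its root in the successor forest. Write $c_Q$ for the common value of $c$ on $Q$, and $C_Q\in[c_Q,2c_Q)$ for the least capacity in $Q$. The volume of the copies that use $Q$ is $U(Q)<4Tc_Q$.

A piece of level $\ell\ge1$ is a path. Indeed, two of its arcs with a common successor in the piece would give that successor level at least $2\ell>\ell$. By Lemma \ref{mono}, the first arc of this path has capacity $C_Q$. The copies that use this first arc are the \emph{main} copies of $Q$, and the other copies using $Q$ are its \emph{side} copies. In a piece of level zero, all copies are side copies. In both cases, the definition of the level gives
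\begin{equation}\label{side}
\text{the side copies of $Q$ have volume at most }\delta Tc_Q.
\end{equation}

A group or copy of size $s$ is \emph{small} on $Q$ if $s\le\gamma c_Q$, and \emph{large} otherwise.

\begin{lemma}\label{sums}
For a copy of size $s$, the sum of $s/c_Q$ over the pieces on its route is at most $16\kappa/\delta$. The sum over the pieces on which it is small is at most $\theta$. It is large on at most $D$ pieces of its route.
\end{lemma}
\begin{proof}
Both $c(e)$ and $U(e)$ are nondecreasing along a section. So a section meets at most $4/\delta$ pieces with any one value of $c_Q$. For $y>0$, the sum of $s/c$ over the powers of two $c\ge s/y$ is at most $2y$. Hence the pieces with $s/c_Q\le y$ contribute at most $8\kappa y/\delta$ over the whole route.

Every piece on the route has $s/c_Q<2$. Taking $y=2$ and $y=\gamma$ proves the first two claims. Each piece on which the copy is large contributes more than $\gamma$ to the first sum, which proves the third.
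\end{proof}

Call $Q$ \emph{coarse} if the copies that use it and are large on it have volume at least $\delta Tc_Q$. Otherwise call it \emph{fine}. The \emph{age} of a copy at $Q$ is the number of coarse pieces that precede $Q$ in the same section of its route. The copy is \emph{old} at $Q$ if this age is at least $K$, and \emph{young} otherwise.

\begin{lemma}\label{old}
The copies that are old at $Q$ have volume at most $\delta Tc_Q$.
\end{lemma}
\begin{proof}
Let $\mathcal Q$ be the set of coarse pieces other than $Q$ from which successors lead into $Q$. Every copy that uses a piece of $\mathcal Q$ goes on to use $Q$ in the same section. Therefore the sum of volume times age, over the copies using $Q$, equals $\sum_{Q'\in\mathcal Q}U(Q')$.

For a coarse piece $Q'$, the value $U(Q')<4Tc_{Q'}$ is at most $4/\delta$ times the volume of its large copies. Each copy is large on at most $D$ pieces. It follows that
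\[
\sum_{Q'\in\mathcal Q}U(Q')\le\frac{4D}{\delta}\,U(Q)\le\frac{16D}{\delta}\,Tc_Q .
\]
Dividing by $K$ proves the claim.
\end{proof}

\head{Crossings and Stages}
The passage of a copy through a piece $Q$ is a \emph{crossing}. Its window is the window of the first arc of $Q$ that the copy uses. A crossing is a \emph{stop} if the copy is large on $Q$, or if $Q$ is coarse and the copy is young at $Q$. There are four kinds of crossings:
\begin{enumerate}
\item \emph{packed}: a stop of a main copy on a coarse piece;
\item \emph{spare}: any other stop;
\item \emph{local}: the copy is small and young, and the piece is fine;
\item \emph{express}: the copy is small and old.
\end{enumerate}

Each stop forms one \emph{stage}. So does each maximal run of other crossings within a section. A copy becomes old only just after a stop, so all crossings in a stage have the same kind. A copy has at most $D+\kappa K$ stops. It therefore has at most $2(D+\kappa K)+\kappa\le\Lambda$ stages, which we number $1,2,\dots$ along the route.

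\head{Options and Phases}
Split every copy into $M$ \emph{options} of equal mass, indexed by a delay $u\in\{1,\dots,M\}$. Each keeps the price of the copy. In option $u$, a crossing with window $j$ in stage $\ell$ has \emph{phase}
\begin{equation}\label{phase}
p=j+u+2\ell .
\end{equation}

\begin{lemma}\label{loads}
Fix a piece $Q$ and a phase $p$, and consider the options that cross $Q$ in phase $p$.
\begin{enumerate}
\item If $y_i$ is the mass of those options of group $i$ whose crossing is packed, then $\lp_{C_Q}(y)\le(1+\theta)^2L$.
\item The spare crossings have volume at most $\theta Lc_Q$. So do the express crossings.
\item The local crossings have volume at most $((1+\theta)^2+\theta)LC_Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
At most one option of each copy crosses $Q$ in phase $p$. So each copy contributes at most a $1/M$ fraction of its mass. By \eqref{phase}, the contributing crossings have at most $M+2\Lambda=(1+\theta)M$ different windows. If $Q$ has main copies, apply \eqref{plan} to its first arc in these windows. The contribution of all main copies then has $\lp_{C_Q}$-value at most $(1+\theta)^2L$. This proves the first claim.

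A set of copies of volume at most $\delta Tc_Q$ contributes volume at most $\delta Tc_Q/M=\theta Lc_Q$. This applies to the side copies by \eqref{side}, to the large copies on a fine piece by definition, and to the old copies by Lemma \ref{old}. Spare crossings belong to side copies if $Q$ is coarse, and to large copies if $Q$ is fine. The second claim follows. Adding the bounds for main and side copies proves the third.
\end{proof}

\subsection{Rounding and Packing}\label{packing}

We use the following form of the Beck--Fiala argument \cite{BF}.

\begin{lemma}\label{bf}
Let the coordinates of a rational vector $x\ge0$ be partitioned into sets, on each of which $x$ sums to one. Let $\mathbf A$ be a nonnegative matrix with column sums at most $\Gamma$, and fix a linear price. In polynomial time we can find a $0/1$ vector $x'$ that sums to one on each set, has price at most that of $x$, and satisfies $\mathbf Ax'\le\mathbf Ax+2\Gamma$ in every row.
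\end{lemma}
\begin{proof}
Suppose that $m>0$ coordinates are fractional. At most $m/2$ sets contain one of them. Call a row active if its coefficients on these coordinates sum to more than $2\Gamma$. Fewer than $m/2$ rows are active.

Hence some nonzero direction, supported on the fractional coordinates, preserves all set sums and all active rows. Choose its sign so that the price does not increase, and move until another coordinate becomes integral. Repeat. Once a row is inactive, its value can rise by at most $2\Gamma$ in total.
\end{proof}

\head{Selection of Options}
For every epoch, piece $Q$ and phase $p$, we form rows whose columns are the options.

Take the vector $y$ of Lemma \ref{loads}. Sort the groups that are large on $Q$ and have $y_i>0$ by nonincreasing size. Cut this list into \emph{blocks}, closing a block as soon as its $y$-mass reaches $\theta L$. Every block has mass less than $\theta L+1$. The total mass is at most $(1+\theta)^2LC_Q/(\gamma c_Q)\le3L/\gamma$, so there are at most $R$ blocks. Each block gets a row that counts its packed crossings of $Q$ in phase $p$.

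Four more rows measure the small packed crossings, the spare crossings, the local crossings and the express crossings of $Q$ in phase $p$. In these rows a crossing by group $i$ has coefficient $s_i/c_Q$.

Each crossing occurs in one row. By Lemma \ref{sums}, every column sum is at most $16\kappa/\delta+D\le2D$. Apply Lemma \ref{bf} to all epochs together. It selects one option for each group, does not increase the price, and increases each row by at most $\Delta$. Below we use that $\theta L$ is an integer and $R(\Delta+1)\le\theta L$.

\begin{lemma}\label{bins}
The selected packed crossings of $Q$ in phase $p$ can be carried in $(1+8\theta)L$ clock values, and the selected spare crossings in $5\theta L$ clock values. Each crossing keeps one clock value on all its arcs.
\end{lemma}
\begin{proof}
One clock value can carry a bin of capacity $C_Q$ through $Q$. It can also carry any single group along its own part of $Q$. So it suffices to count bins and single groups.

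The spare crossings have total size at most $2\theta Lc_Q$. Send each group larger than $c_Q/2$ alone, and pack the rest by First Fit into bins of capacity $c_Q$. All but at most one of the resulting sets have size above $c_Q/2$. Their number is at most $4\theta L+1\le5\theta L$.

For the packed crossings we use linear grouping. Put $L^+=(1+\theta)^2L$. At most $\theta L+1+\Delta$ crossings are selected from each block. Send all those of the first block alone. From each other block, send at most $\Delta+1$ alone, so that at most $\theta L$ remain. This uses at most $\theta L+R(\Delta+1)\le2\theta L$ clock values.

For $r\ge2$, let $\hat s_r$ be the least size in block $r-1$. It is at least every size in block $r$. A \emph{pattern} is a nonnegative integer vector $(n_r)_{r\ge2}$ with $\sum_r n_r\hat s_r\le C_Q$. The number of patterns is bounded in terms of $R$ and $\gamma$. A bin $B$ in a fractional cover of $y$ gives the pattern in which $n_r$ counts the members of $B$ in block $r-1$. That block has mass at least $\theta L$. Hence patterns of total weight at most $L^+$ provide $\theta L$ places of size $\hat s_r$ for every $r\ge2$.

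Round up a basic optimal solution of this covering program. We obtain at most $L^++R$ bins that hold all remaining large groups. The total size of these groups is at most $\sum_{r\ge2}\theta L\hat s_r$, which is at most the $y$-volume of the large groups. Together with the selected small groups, they have total size at most $(L^++\Delta)C_Q$.

Add the small groups by First Fit. If a new bin is opened, then all bins except the last have load more than $(1-\gamma)C_Q$. So the number of bins is at most
\[
\max\Bigl\{L^++R,\ \frac{L^++\Delta}{1-\gamma}+1\Bigr\}\le(1+6\theta)L .
\]
Adding the groups sent alone proves the claim.
\end{proof}

Along an option, the phases are nondecreasing, and they increase between stages. The crossings of a selected option that share a phase are therefore consecutive and lie in one stage. We call them a \emph{leg}.

\begin{lemma}\label{lanes}
The local legs of one phase can be carried in $(1+8\theta)L$ clock values, and its express legs in $3\theta L$ clock values. Each leg keeps one clock value on all its arcs.
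\end{lemma}
\begin{proof}
Treat the two kinds separately. Spread each leg uniformly over the available clock values. Form a row for each piece $Q$ and each value, with coefficient $s_i/c_Q$ for a leg of group $i$ that crosses $Q$ at that value. These groups are small on all pieces of their legs, so the column sums are at most $\theta$ by Lemma \ref{sums}. Lemma \ref{bf} selects one value for each leg and adds at most $2\theta c_Q$ to any load on $Q$.

The selected local crossings of $Q$ have total size at most $((1+\theta)^2+2\theta)LC_Q\le(1+5\theta)LC_Q$. The selected express crossings have total size at most $2\theta LC_Q$. The resulting loads are at most
\[
\Bigl(\frac{1+5\theta}{1+8\theta}+2\theta\Bigr)C_Q\le C_Q
\qquad\text{and}\qquad
\Bigl(\frac23+2\theta\Bigr)C_Q\le C_Q .\qedhere
\]
\end{proof}

\begin{lemma}\label{long}
Given a plan, we can select one copy of each of its groups, with total price at most the price of the plan, and construct a schedule for each epoch. A group with selected copy $(i,a,\pi)$ arrives in the schedule of epoch $a$ by time
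\[
j(\pi)L_a+18\theta\tau_a\le2\tau_a .
\]
The running time is $f(\theta,k)$ times a fixed polynomial in $N$ and the length of the plan.
\end{lemma}
\begin{proof}
Select options as above and fix an epoch. Put $L'=(1+16\theta)L$, and give phase $p$ the clock values in $((p-1)L',pL']$.

The first $(1+8\theta)L$ of these values serve the packed crossings and the local legs. These do not interfere, because the former use only coarse pieces and the latter only fine pieces. The next $5\theta L$ values serve the spare crossings, and the last $3\theta L$ serve the express legs. All capacities are respected by Lemmas \ref{bins} and \ref{lanes}.

We check \eqref{clock}. Clock values never decrease along a route, which settles every arc that does not begin a section. Suppose that $e_h$ begins a section and $h>1$. Its crossing has window $j_h$. The preceding crossing has window at most $j_{h-1}$ and lies in the preceding stage. Their phases differ by at least $j_h-j_{h-1}+2$. By \eqref{itin},
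\[
\sigma_h-\sigma_{h-1}\ge(j_h-j_{h-1}+1)L'\ge g_h .
\]
The first crossing has phase at least $j_1+3$, so $\sigma_1\ge g_1$ as well.

Finally, $j(\pi)L\le T$ and $ML=\theta T$. The arrival time is thus at most
\[
\bigl(j(\pi)+(1+\theta)M\bigr)(1+16\theta)L\le j(\pi)L+18\theta T.\qedhere
\]
\end{proof}

\subsection{Dynamic Programming}\label{dp}

The error in Lemma \ref{long} is too large for groups that arrive in the first few time steps. For these we solve the following \emph{short-horizon problem}. We are given an integer $H\ge1$ and profits $p_{it}\ge0$ for $1\le t\le H$. We seek a schedule $S$ of any subset of the groups, with all arrivals by time $H$, that maximizes $\sum_{i\in S}p_{i,\alpha_i(S)}$. Let $P^*$ be the optimum, and fix an accuracy $\eta\in(0,1]$. In this subsection, $N$ includes the length of the profits.

Lengths are positive integers, so a trajectory now has at most $H$ arcs. Each group has at most $2^{k+H}$ trajectories. Discard the groups that have none, and the arcs that no trajectory uses. A remaining core arc is among the last $H$ arcs of its corridor in its direction. So at most $6kH$ core arcs remain.

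Set $p_{it}=0$ if group $i$ cannot arrive at time $t$ even when travelling alone. The largest remaining profit $p_{\max}$ is at most $P^*$, and we may assume it is positive. Replace profits below $\eta p_{\max}/(6n)$ by zero. Round the others down to the form $p_{\max}(1-\eta/6)^j$. The optimum falls by at most $\eta P^*/3$. We use the rounded profits from now on.

\head{Gates}
Each outer arc is a \emph{gate}. All core arcs together form one more gate, the \emph{root gate}, which exists even if it has no arcs. The parent of an outer arc is its successor if it has one, and the root gate otherwise. Attach each group as a leaf to its first outer arc, or to the root gate if it starts in the core.

Let $I_g$ be the set of groups below gate $g$. Only these groups can use a slot of $g$. A path to the root contains at most $H+1$ gates, and each gate has at most $\chi=(6k+1)H^2$ slots. Put
\[
q=\lceil30\chi(H+1)/\eta\rceil,\qquad m=(H+1)q+q^2 .
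\]

\head{Candidates}
Let $O_i$ be the set of outer arcs on the way from the origin of $i$ to the core. Two groups have the same \emph{class} if they enter the core at the same node, are at the same distance from that node, and have the same rounded profit vector. There are at most $(6kH+1)(H+1)\cdot O(\eta^{-1}\log(2n/\eta))^H$ classes.

For each gate $g$ and each class, scan the groups of that class in $I_g$ by nondecreasing size. Declare $i$ a \emph{candidate for $g$} unless this scan has already produced $m$ candidates $i_1,\dots,i_m$ for which the sets $O_{i_r}\setminus O_i$ are pairwise disjoint.

\begin{lemma}\label{cand}
Each gate has at most $m^{H+1}$ candidates in each class.
\end{lemma}
\begin{proof}
The tree of gates and groups has height at most $H+1$. If there were more candidates, some gate would have candidates under $m+1$ different children. Take one under each, and let $i$ be the last of these to be scanned. For the other $m$, the sets $O_{i_r}\setminus O_i$ lie in the subtrees of different children. They are therefore disjoint, and $i$ would have been rejected.
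\end{proof}

\head{Reservations}
A \emph{list} for gate $g$ consists of at most $q$ pairs, each a candidate for $g$ with one of its trajectories. Suppose that every gate has a list. A pair is \emph{reserved at $g$} if it is on the list of $g$ or of an ancestor of $g$. Otherwise it is \emph{free at $g$}.

For a slot $\xi$ of $g$, the \emph{residual} $r_\xi$ is its capacity minus the total size of the pairs reserved at $g$ that use $\xi$. We allow only lists with nonnegative residuals. The \emph{free load} of $\xi$ is the total size of the scheduled pairs that use $\xi$ and are free at $g$. Reserved pairs need not be scheduled. If every free load is at most its residual, all capacities are respected.

\begin{lemma}\label{structure}
There are lists and a schedule of profit at least $(1-\eta/2)P^*$ in which every slot $\xi$ has free load at most $(1-1/q)r_\xi$.
\end{lemma}
\begin{proof}
Start with a schedule that is optimal for the rounded profits. Process the gates in order of depth. When $g$ is reached, let $P_g$ be the current profit of the groups in $I_g$. Perform the following step $q$ times, stopping early if all scheduled groups in $I_g$ are already listed.

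Take a most profitable scheduled group $i\in I_g$ that is not yet listed. If $i$ is a candidate for $g$, put it on the list of $g$ with its trajectory. Otherwise take the candidates $i_1,\dots,i_m$ that caused its rejection. Let $Y_r$ consist of the scheduled groups that use an arc of $O_{i_r}\setminus O_i$, together with $i_r$ if it is scheduled.

The nonempty sets $O_{i_r}\setminus O_i$ lie in different branches off the path from the origin of $i$ to the core, and no route uses two such branches. Hence the sets $Y_r$ are disjoint subsets of $I_g\setminus\{i\}$. At most $(H+1)q$ groups of $I_g$ are listed so far, so at least $q^2$ of the sets contain no listed group. One of these, say $Y_r$, has profit at most $P_g/q^2$.

Delete $Y_r$ from the schedule and replace $i$ by $i_r$, as follows. The two groups have the same class, so they are equally far from the node where their paths to the core meet. The arcs of $O_{i_r}\setminus O_i$ are now unused, and $i_r$ fits on them because the instance is feasible. So $i_r$ can reach the meeting node at the time $i$ did. It then follows the trajectory of $i$, which is possible because $s_{i_r}\le s_i$. It earns the same profit as $i$. Put $i_r$ on the list of $g$ with this trajectory. This ends the step.

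Processing $g$ loses profit at most $P_g/q$. Afterwards, each scheduled group of $I_g$ that is free at $g$ earns no more than each of the $q$ groups listed at $g$. So it earns at most $P_g/q$. Later steps preserve this bound, because they only delete unlisted groups or replace them by groups of equal profit.

Now keep all lists fixed. Consider in turn each slot $\xi$, of a gate $g$, whose free load exceeds $(1-1/q)r_\xi$. This load is at most $r_\xi$. If a free group in $\xi$ has size at least $r_\xi/q$, delete it, at a loss of at most $P_g/q$. Otherwise, greedily form disjoint bundles of free groups in $\xi$, each of total size in $[r_\xi/q,2r_\xi/q)$. There are at least $(q-2)/2\ge q/4$ bundles. Delete the least profitable one, at a loss of at most $4P_g/q$. In both cases the free load of $\xi$ now meets the bound, and no other free load has increased.

Gates of equal depth have disjoint sets $I_g$, so $\sum_gP_g\le(H+1)P^*$. The total loss is at most $5\chi(H+1)P^*/q\le\eta P^*/6$. Adding the loss from rounding the profits proves the lemma.
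\end{proof}

\begin{lemma}\label{short}
A short-horizon schedule of profit at least $P^*/(1+\eta)$ can be found in time $f(\eta,H,k)N^{O(1)}$.
\end{lemma}
\begin{proof}
Connect each gate to its children through a balanced binary tree. Let the resulting tree have $N'=O(N)$ nodes and $h=O(H\log N)$ levels, and put $\zeta=1/(4qh)$. A \emph{context} for a node $v$ specifies the lists of all gates on the path from $v$ to the root, including $v$ if it is a gate. It determines the residuals of the at most $\chi(H+1)$ slots of these gates.

For each node and context we keep a table. An entry consists of trajectories for some groups below the node, lists for the gates strictly below it, and a vector of upper bounds on the free loads that these groups put on the slots of the context. We round coordinate $\xi$ of such a vector up to the form
\[
\frac{r_\xi}{4qN'}(1+\zeta)^j,\qquad j=0,1,2,\dots,
\]
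and discard the entry if the result exceeds $r_\xi$. If $r_\xi=0$, only load zero is allowed. For each rounded vector we keep one most profitable entry.

At a leaf, we try omitting the group and try each of its trajectories, and round the free loads. At an inner node, we try every choice of one entry per child, add the vectors, and round. If a child is a gate, we try every extension of the context by a list for that child, and drop the coordinates of its own slots before adding. The vectors always bound the true free loads from above. So every entry at the root is a feasible schedule.

Consider the lists and schedule of Lemma \ref{structure}. One rounding turns a value $y$ into at most $(1+\zeta)y+r_\xi/(4qN')$. Take a node whose subtree has $h'$ levels and $n'$ nodes, and let $y_\xi$ be the free load that the schedule's groups in this subtree put on $\xi$. By induction, the node has an entry, in the context given by these lists, whose profit is at least that of these groups and whose coordinates are at most
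\[
(1+\zeta)^{h'}\Bigl(y_\xi+\frac{n'r_\xi}{4qN'}\Bigr)
\le e^{1/(4q)}\Bigl(1-\frac3{4q}\Bigr)r_\xi\le r_\xi .
\]
In particular, this entry is not discarded. The best entry at the root, over all contexts, has profit at least $(1-\eta/2)P^*\ge P^*/(1+\eta)$.

By Lemma \ref{cand} and the bound on the number of classes, each node has at most $c(\ln N)^c$ contexts, where $c$ depends only on $\eta,H,k$. A bound of the same form holds for the number of rounded vectors. Since $(\ln N)^c\le c!\,N$ for every positive integer $c$, the running time follows.
\end{proof}

\subsection{Linear Programming}\label{linear}

Assume that $1/\epsilon$ is an integer. Put $b=20/\epsilon$ and $\theta=2^{-b}/100$. We try every shift $v\in\{0,\dots,b-1\}$ and return the best schedule found. For a given shift, set
\[
L_a=2^{v+ab}L^*,\qquad \tau_a=WL_a,\qquad \eta=\epsilon/\tau_0\le\theta .
\]
Both $\tau_0$ and $1/\eta$ are bounded in terms of $\epsilon$ and $k$. Let $A\ge1$ be least such that $\tau_A$ is at least the upper bound in \eqref{optbound}. Then $A=O(N)$. For $a\ge1$ we have
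\begin{equation}\label{scale}
L_a\le18\theta\tau_a\le\tau_{a-1}.
\end{equation}

\head{The Program}
Below, $S$ ranges over the schedules of subsets of the groups with all arrivals by time $\tau_0$. The index $a$ ranges over $1,\dots,A$, and $B$ over the bins of capacity $C(e)$. For $r\ge1$, the program $\mathrm{LP}(r)$ has nonnegative variables and reads
\begin{align*}
\min\quad&\sum_S\cost(S)z_S+\sum_{i,a,\pi}w_i\bigl(j(\pi)L_a+9\tau_{a-1}\bigr)x_{ia\pi}\\
\text{subject to}\quad
&\sum_{S\ni i}z_S+\sum_{a,\pi}x_{ia\pi}=1&&\text{for all }i,\\
&\sum_Sz_S\le r,\\
&\sum_{\pi\ni(e,j)}x_{ia\pi}\le\sum_{B\ni i}u_{aejB}&&\text{for all }i,a,e,j,\\
&\sum_Bu_{aejB}\le rL_a&&\text{for all }a,e,j.
\end{align*}
Let $Z^*$ be the optimal value of $\mathrm{LP}(1)$.

\begin{lemma}\label{relax}
For every shift, $Z^*\le11\,\OPT$. For some shift, $Z^*\le(1+\epsilon)\OPT$.
\end{lemma}
\begin{proof}
Take an optimal schedule. Its groups with $\alpha_i\le\tau_0$ form a schedule $S$, and we set $z_S=1$. Give each other group its induced itinerary in the epoch $a=a(i)$ with $\tau_{a-1}<\alpha_i\le\tau_a$. The $L_a$ slots of an arc in a window supply the required bins. By \eqref{scale},
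\[
Z^*\le\OPT+10\sum_{i:\,\alpha_i>\tau_0}w_i\tau_{a(i)-1}\le11\,\OPT.
\]
Fix $i$ and vary the shift. The values $\tau_{a(i)-1}$ that occur are distinct, are less than $\alpha_i$, and equal $WL^*$ times a power of two. Their sum is thus less than $2\alpha_i$. Averaging over the $b$ shifts gives the bound $(1+20/b)\OPT$.
\end{proof}

\begin{lemma}\label{solve}
In time $f(\epsilon,k)N^{O(1)}$ we can find a solution of $\mathrm{LP}(1+\eta)$ of value at most $Z^*+\epsilon$.
\end{lemma}
\begin{proof}
The dual of $\mathrm{LP}(r)$ has free variables $\lambda_i$ and nonnegative variables $\mu,\beta_{iaej},\nu_{aej}$. It maximizes $\sum_i\lambda_i-r\mu-r\sum_{a,e,j}L_a\nu_{aej}$ subject to
\begin{align*}
\sum_{i\in S}\bigl(\lambda_i-w_i\alpha_i(S)\bigr)&\le\mu&&\text{for all }S,\\
\sum_{i\in B}\beta_{iaej}&\le\nu_{aej}&&\text{for all }a,e,j,B,\\
\lambda_i-\sum_{(e,j)\in\pi}\beta_{iaej}&\le w_i\bigl(j(\pi)L_a+9\tau_{a-1}\bigr)&&\text{for all }i,a,\pi.
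\end{align*}

We test a given point as follows. For the first family, apply Lemma \ref{short} with $H=\tau_0$ and $p_{it}=\max\{0,\lambda_i-w_it\}$, and delete the groups of profit zero. This maximizes the left side within a factor $1+\eta$. For the second family, the knapsack FPTAS \cite{IK} does the same. For the third, fix $i$, $a$ and one of the at most $2^k$ routes. The best window numbers are then given by a shortest path on the pairs $(h,j_h)$, since the conditions on an itinerary involve only consecutive arcs.

If one of the constraints found is violated, we report it. If none is, multiplying $\mu$ and $\nu$ by $1+\eta$ makes the point dual feasible. In that case, weak duality for $\mathrm{LP}(1)$ shows that the objective value of the original point, with $r=1+\eta$, is at most $Z^*$.

For a target $Z$, add the constraint that this objective is at least $Z$, and run the ellipsoid method with the test above. We use its standard guarantee \cite[Chapter 6]{GLS}. After a number of steps polynomial in the dimension and the encoding length of a constraint, either a point has passed the test, or the reported constraints form an infeasible system.

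In the first case $Z\le Z^*$. In the second case, keep only the primal variables that correspond to reported constraints. The dual of this restricted program contains the zero vector and has value less than $Z$. So the restricted $\mathrm{LP}(1+\eta)$ has a solution of value less than $Z$, and we can compute it.

The first case occurs for $Z=0$, and the second for every $Z>Z^*$. Use binary search over the multiples of $\epsilon$, with the upper bound given by \eqref{optbound} and Lemma \ref{relax}. It finds a target $Z$ in the second case such that $Z-\epsilon$ is in the first. Then $Z\le Z^*+\epsilon$.
\end{proof}

\begin{lemma}\label{finish}
The solution found in Lemma \ref{solve}, of value $Z$ say, can be turned in time $f(\epsilon,k)N^{O(1)}$ into a schedule of all groups of cost at most $Z+3\epsilon\,\OPT$.
\end{lemma}
\begin{proof}
We first extend $x$ to epoch $0$. For each $S$ and each $i\in S$, put mass $z_S$ on the itinerary in epoch $0$ induced by the trajectory of $i$ in $S$. Each $S$ uses at most $L_0$ bins on an arc in a window, and $\sum_Sz_S\le1+\theta$. So \eqref{plan} holds in epoch $0$. It holds in the other epochs by the constraints of the program. We thus have a plan, and its restriction to any subset of the groups is also a plan.

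Give a copy $(i,a,\pi)$ the price $3\tau_0w_i$ if $a=0$, and the price $w_i(j(\pi)L_a+6\tau_{a-1})$ if $a\ge1$.

Let $S$ be the empty schedule or a schedule in the support of $z$. Apply Lemma \ref{long} to the groups outside $S$. Run $S$ from time $0$, and then run the schedules of the epochs in order, allowing $\tau_0$ steps for $S$ and $2\tau_a$ steps for epoch $a$. These schedules use disjoint slots.

Epoch $0$ ends by time $3\tau_0$. Epoch $a\ge1$ starts at time $\tau_0+2\sum_{a'<a}\tau_{a'}\le5\tau_{a-1}$. By Lemma \ref{long} and \eqref{scale}, each group outside $S$ costs at most the price of its selected copy. So the total cost is at most
\[
\Phi(S)=\cost(S)+3\tau_0\sum_{i\notin S}w_i+\sum_{i,\,a\ge1,\,\pi}w_i\bigl(j(\pi)L_a+6\tau_{a-1}\bigr)x_{ia\pi}.
\]

We use the schedule $S$ that minimizes $\Phi$. To bound the minimum, draw $S$ with probability $z_S/(1+\eta)$, and take the empty schedule with the remaining probability. Then
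\[
\Pr[i\notin S]=1-\frac{\sum_{S'\ni i}z_{S'}}{1+\eta}\le\eta+\sum_{a\ge1,\,\pi}x_{ia\pi}.
\]
Since $3\tau_0+6\tau_{a-1}\le9\tau_{a-1}$, we obtain
\[
\mathbb E[\Phi(S)]\le Z+3\tau_0\eta\sum_iw_i\le Z+3\epsilon\,\OPT .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that there is at least one group, so $\OPT\ge1$. For the good shift of Lemma \ref{relax}, Lemmas \ref{solve} and \ref{finish} give a schedule of cost at most
\[
(1+\epsilon)\OPT+\epsilon+3\epsilon\,\OPT\le(1+5\epsilon)\OPT .
\]
All steps are deterministic and take time $f(\epsilon,k)N^{O(1)}$. The numbers $L_a$ are written in binary and may be exponentially large, but the clock values of a phase never have to be listed. A phase has at most $n$ legs. If at least $n$ values are available in Lemma \ref{bins} or Lemma \ref{lanes}, we simply give each leg its own value. Rescaling $\epsilon$ completes the proof.
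\end{proof}

\begin{corollary}
Minimum weighted sum bin packing with arbitrary ready times has an EPTAS.
\end{corollary}
\begin{proof}
Join a node $v$ to the facility by an edge of length one, whose capacity is the bin capacity. Bin $t\ge1$ corresponds to arrival at time $t$. Place the items with ready time $1$ at $v$. Place each item with ready time $\tau>1$ on its own leaf, joined to $v$ by an edge of the same capacity and of length $\tau-1$. The result is a tree with one facility.
\end{proof}

\section{Concluding Remarks}

We have shown that MS-DWSF has an EPTAS on every single-facility tree with arbitrary capacities, which settles the tree case proposed in \cite{MRS}. The scheme also handles several facilities whenever $k$ is bounded, and in particular on all paths. The function $f$ is very large, and we have not tried to reduce it. By the APX-hardness result of \cite{MRS}, some restriction on the network is necessary unless $\mathrm P=\mathrm{NP}$. We leave open whether there is a PTAS for trees in which one component of $G-F$ is adjacent to an unbounded number of facilities.

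\begin{thebibliography}{99}
\bibitem{FF} L. R. Ford and D. R. Fulkerson. Constructing maximal dynamic flows from static flows. \emph{Operations Research} 6 (1958), 419--433.
\bibitem{MRS} B. Manna, B. Roy and V. Suppakitpaisarn. On approximating the dynamic and discrete network flow problem. arXiv:2404.16329, 2024.
\bibitem{MRS2} B. Manna, B. Roy and V. Suppakitpaisarn. Minsum problem for discrete and weighted set flow on dynamic path network. 2024.
\bibitem{EL} L. Epstein and A. Levin. Minimum weighted sum bin packing. In \emph{Proc. WAOA 2007}, Springer, 2008.
\bibitem{EJL} L. Epstein, D. S. Johnson and A. Levin. Min-sum bin packing. \emph{Journal of Combinatorial Optimization} 36 (2018), 508--531.
\bibitem{FL} W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. \emph{Combinatorica} 1 (1981), 349--355.
\bibitem{BF} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics} 3 (1981), 1--8.
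\bibitem{LMR} F. T. Leighton, B. M. Maggs and S. B. Rao. Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. \emph{Combinatorica} 14 (1994), 167--186.
\bibitem{Sit} R. Sitters. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. In \emph{Proc. SODA}, 2014.
\bibitem{KK} N. Karmarkar and R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In \emph{Proc. FOCS}, 1982.
\bibitem{DGK} I. Doron-Arad, F. Grandoni and A. Kulik. Unsplittable flow on a short path. arXiv:2407.10138, 2024.
\bibitem{Lam} M. Lampis. Parameterized approximation schemes using graph widths. In \emph{Proc. ICALP}, 2014.
\bibitem{IK} O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. \emph{Journal of the ACM} 22 (1975), 463--468.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
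\end{thebibliography}
\end{document}
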